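# Strong convergence of a three-operator splitting method depends on the metric of its descent step

Claude

*Autonomous unpublished manuscript*

**Abstract** The splitting method of Dong and Yu lets the user choose linear operators $J_k$ in its forward-backward step and a metric $S$ in its descent step. We ask whether, for a fixed problem, these choices can decide if the method converges strongly from every starting point. We work in a separable infinite-dimensional Hilbert space, omit the method's optional projection, and keep the usual uniform bounds on its parameters. The choice of $J_k$ is then irrelevant, but that of $S$ is not. For each metric $S_0$ we construct one convex function, with Lipschitz gradient and a unique minimizer, for which strong convergence from every starting point holds if and only if $S$ is *not* a multiple of $S_0$. Thus an arbitrarily small rank-one change of metric can create or destroy this property. For uniquely solvable problems and metrics $I\oplus sI$ with two infinite-dimensional blocks, the sets of values $s$ with this property are exactly the $G_\delta$ subsets of $(0,\infty)$. Both results also hold for the proximal point algorithm.

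**Keywords** Monotone inclusions · Splitting method · Preconditioning · Strong convergence · Proximal point algorithm

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15

## 1 Introduction

Throughout, $\mathcal H$ is a separable, infinite-dimensional real Hilbert space. We study the inclusion
$$0\in T(x),\qquad T:=L+C+B, \tag{1}$$
and assume that it has a solution. Here $L$ is bounded, linear and monotone, $C$ is $c$-inverse strongly monotone, and $B$ is maximal monotone. Any of the three may vanish.

For this problem, Dong and Yu [1] proposed the iteration
$$(J_k+B)(y^k)\ni (J_k-L-C)(x^k),\qquad x^{k+1}=x^k-\gamma_kS^{-1}(J_k-L)(x^k-y^k), \tag{2}$$
optionally followed by a projection. Related methods appear in [2–4]. The operators $J_k$ may vary and need not be self-adjoint. The operator $S$ is a *metric*, meaning that it is bounded, linear, self-adjoint and strongly monotone.

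Dong and Yu prove weak convergence for all admissible choices, and strong convergence when $L$ or $B$ is uniformly monotone. They close by asking how $J$ and $S$ should be chosen for speed. We ask a more basic question.

*For a fixed problem, can the choice of $J_k$ or of $S$ decide whether the iterates converge strongly?*

A first line of earlier work gives sufficient conditions for strong convergence. Examples are uniform monotonicity, oddness, compactness of the resolvent, and a solution set with interior points; see [5, 6]. These conditions do not depend on the metric.

A second line gives counterexamples. Genel and Lindenstrauss [7] treated nonexpansive maps, Baillon [8] subgradient flows, Güler [9] the proximal point algorithm, and Hundal [10] alternating projections. See also [11, 12] and, for Cesàro means, the recent paper [13]. Each example is analyzed in one fixed inner product.

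A third line shows that different discretizations of one evolution equation have the same asymptotic behavior [14, 6]. Again the inner product is fixed.

A fourth line forces strong convergence by adding projections anchored at the starting point [15, 16]. This changes the method itself.

We know of no earlier example in which strong convergence from every starting point depends on the choice among equivalent inner products. Call $S$ *good* for $T$ if (2) converges strongly from every starting point. An auxiliary argument in the spirit of the third line shows that, under the usual parameter bounds, this property depends only on $T$ and $S$. Our main results describe the dependence on $S$.

* **Theorem 4.1.** For every metric $S_0$ there is a convex function $f$, with Lipschitz gradient and a unique minimizer, such that $S$ is good for $\nabla f$ exactly when $S$ is not a multiple of $S_0$. Hence two metrics are good for the same problems only if they are proportional.
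* **Theorem 4.2.** Split $\mathcal H$ into two orthogonal infinite-dimensional blocks. As $T$ ranges over maximal monotone operators with exactly one zero, the sets $\{s>0: I\oplus sI\text{ is good for }T\}$ are exactly the $G_\delta$ subsets of $(0,\infty)$. For instance, there is a smooth convex problem for which $I\oplus sI$ is good exactly when $s$ is irrational.

Theorem 4.1 is least expected when $S-S_0$ has finite rank. The errors of the iterates tend weakly to zero, so the two norms agree on them asymptotically. Our construction therefore has to accumulate infinitely many effects whose sizes tend to zero.

Sect. 2 shows how to turn nested cones into a convex function. Sect. 3 states the method and eliminates $J_k$. Sect. 4 proves the two theorems, Sect. 5 relates them to other methods, and Sect. 6 concludes.

## 2 Preliminaries

For a metric $S$, put $\|x\|_S=\langle x,Sx\rangle^{1/2}$ and fix $\kappa\ge1$ with $\kappa^{-1}I\preceq S\preceq\kappa I$. We write $J^+=(J+J^*)/2$, and $P_K$ for the usual projector onto $K$. Standard facts on monotone operators can be found in [17]. In particular, $T$ in (1) is maximal monotone.

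**Definition 2.1** A metric $S$ is *good* for $T$ if the proximal point iteration $x^{k+1}=(S+T)^{-1}Sx^k$ converges strongly from every starting point.

Proposition 3.1 will show that this agrees with the usage in Sect. 1.

**Definition 2.2** For $\varepsilon\ge0$, we write $v\in T^\varepsilon(y)$ if $\langle y-a,v-b\rangle\ge-\varepsilon$ for all $(a,b)\in T$.

The next inequality is known; see [18].

**Lemma 2.1** *If $v\in T^\varepsilon(y)$ and $v'\in T^{\varepsilon'}(y')$, then $\langle y-y',v-v'\rangle\ge-(\sqrt\varepsilon+\sqrt{\varepsilon'})^2$.*

*Proof* For $0<s<1$, let $(y_s,v_s)=(1-s)(y,v)+s(y',v')$. For $(a,b)\in T$,
$$\langle y_s-a,v_s-b\rangle\ge-(1-s)\varepsilon-s\varepsilon'-s(1-s)\langle y-y',v-v'\rangle .$$
By maximality, the infimum of the left side over $T$ is at most zero. Hence $\langle y-y',v-v'\rangle\ge-\varepsilon/s-\varepsilon'/(1-s)$. Now optimize over $s$. □

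For a convex function $f$ with Lipschitz gradient, the *$S$-flow* of $f$ is the flow of $S\dot x=-\nabla f(x)$. It is nonexpansive for $\|\cdot\|_S$. Consequently $\|\dot x\|_S$ is nonincreasing along each trajectory.

Building convex counterexamples from nested sets is an established technique; see, for example, [19]. We need a version in which one function serves all metrics. Let
$$\mathcal H=K_0\supset K_1\supset K_2\supset\cdots,\qquad \textstyle\bigcap_iK_i=\{0\},$$
be closed convex cones, and let $d_i=\operatorname{dist}(\cdot,K_i)$. Set $a_1=1/2$. Given $a_i$, choose $\sigma_i\ge1$ with
$$2i\,a_i^{-1/2}\exp(-a_i\sigma_i/(4i))\le2^{-i},$$
and set $a_{i+1}=2^{-i-1}a_i/\sigma_i$. Then $\sum_la_l\le1$ and $\sum_{l>i}a_l\le2^{-i}/\sigma_i$. Define
$$f=\tfrac12\sum_{l\ge1}a_ld_l^2,\qquad f_i=\tfrac12\sum_{l\le i}a_ld_l^2. \tag{3}$$
The function $f$ is convex, its gradient is 1-Lipschitz, and its only minimizer is $0$.

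**Lemma 2.2** *Fix a metric $S$. The $S$-flow of $f_i$ from any point $z$ converges strongly to a point $R_iz\in K_i$. Moreover:*

(i) *$R_i$ is nonexpansive for $\|\cdot\|_S$ and fixes each point of $K_i$.*

(ii) *If $z\in K_{i-1}$, the trajectory from $z$ to $R_iz$ has length at most $2\kappa d_i(z)$, and*
$$d_i(z)^2/(2\kappa)\le\|z\|_S^2-\|R_iz\|_S^2\le4\kappa\,d_i(z)^2 .$$

(iii) *If $V$ is a closed subspace with $K_l+V^\perp=K_l$ for all $l\le i$, then $R_iz-z\in S^{-1}V$.*

(iv) *If $S=I$ and $z\in K_{i-1}$, then $R_iz=P_{K_i}z$.*

(v) *Call $(z_i)_{i\ge n}$ a* chain *if $z_i=R_iz_{i-1}$ for $i>n$, where $n$ and $z_n$ are arbitrary. The $S$-flow of $f$ converges strongly from every point if and only if every chain tends to $0$ in norm.*

*Proof* Convexity gives $f_i\le\|\nabla f_i\|d_i$, and (3) gives $d_i^2\le2f_i/a_i$. Thus $\|\nabla f_i\|^2\ge a_if_i/2$. Along a trajectory $z(t)$,
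$$-\frac{d}{dt}f_i=\|\nabla f_i\|_{S^{-1}}^2=\|\dot z\|_S^2\ge\max\Big\{\frac{a_if_i}{2\kappa},\ \frac1\kappa\sqrt{\frac{a_if_i}2}\,\|\dot z\|\Big\}.$$
So $f_i(z(t))\le f_i(z)e^{-a_it/(2\kappa)}$, and the length of the trajectory after time $t$ is at most
$$2\kappa\sqrt{2f_i(z)/a_i}\;e^{-a_it/(4\kappa)}. \tag{4}$$
This proves convergence and (i).

Let $z\in K_{i-1}$. Then $f_i(z)=a_id_i(z)^2/2$ and $\|\nabla f_i(z)\|=a_id_i(z)$, so (4) gives the length bound. Since the speed is nonincreasing,
$$\tfrac12a_id_i(z)^2(1-2\kappa a_it)_+\le f_i(z(t))\le\tfrac12a_id_i(z)^2e^{-a_it/(2\kappa)}.$$
By homogeneity, $\frac d{dt}\|z(t)\|_S^2=-4f_i(z(t))$. Integration proves (ii).

In (iii), $\nabla f_i$ takes its values in $V$. In (iv), the trajectory is $P_{K_i}z+e^{-a_it}(z-P_{K_i}z)$, because this segment lies in $K_{i-1}$.

For (v), let $\Phi^t$ and $\Phi_i^t$ be the $S$-flows of $f$ and $f_i$. We have $\|\nabla(f-f_i)(x)\|\le2^{-i}\|x\|/\sigma_i$. Monotonicity of $\nabla f_i$ therefore gives
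$$\|\Phi^{\sigma_i}z-\Phi_i^{\sigma_i}z\|_S\le\kappa2^{-i}\|z\|_S.$$
For $i\ge\kappa$, (4) and $2f_i(z)\le\|z\|^2$ give the same bound for $\|\Phi_i^{\sigma_i}z-R_iz\|_S$. All these maps are nonexpansive and fix $0$. Hence, for $m>n\ge\kappa$,
$$\|\Phi^{\sigma_{n+1}+\dots+\sigma_m}z-R_m\cdots R_{n+1}z\|_S\le2\kappa2^{-n}\|z\|_S .$$
Take $z$ to be a late point of a trajectory, or of a chain, and let $m\to\infty$ and then $n\to\infty$. Since $S$-norms are nonincreasing, all trajectories tend to $0$ if and only if all chains do. Finally, a strong limit of a trajectory minimizes $f$, so it equals $0$. □

For fixed $n$, part (i) shows that the points $z_n$ whose chains tend to $0$ form a closed set. It therefore suffices to check (v) for a dense set of points $z_n$.

## 3 Method

We now state the method of [1] without its projection, allowing the relaxation parameter to vary. If $C=0$, we permit $1/c=0$.

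**Algorithm 3.1**

**Step 0.** Choose a metric $S$ and a point $x^0$. Set $k=0$.

**Step 1.** Choose $J_k$ and compute $y^k$ from (2). Stop if $y^k=x^k$. Otherwise put
$$r^k=x^k-y^k,\qquad v^k=(J_k-L)r^k,\qquad D_k=J_k^+-L^+-\tfrac1{4c}I .$$

**Step 2.** Choose $\theta_k$ and compute
$$\gamma_k=\theta_k\langle r^k,D_kr^k\rangle/\|v^k\|_{S^{-1}}^2,\qquad x^{k+1}=x^k-\gamma_kS^{-1}v^k .$$
Increase $k$ by one and return to Step 1.

A sequence that stops is continued as a constant sequence. A rule for choosing $J_k$ and $\theta_k$ is *admissible* if
$$D_k\succeq\rho I,\qquad\|J_k\|\le M,\qquad0<\underline\theta\le\theta_k\le\bar\theta<2, \tag{5}$$
with positive constants independent of $k$ and $x^0$. The rule may use all previous iterates. The first two conditions are those of [1, Theorem 4.1].

*Remark 3.1* Projecting onto the half-space proposed in [1, Remark 3.1] only replaces $\theta_k$ by $\max\{\theta_k,1\}$. That variant is therefore covered. Projections onto arbitrary sets containing the solutions are not.

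**Proposition 3.1** *Fix a metric $S$ and an admissible rule. Algorithm 3.1 converges strongly from every starting point if and only if $S$ is good for $T$. If $T=\nabla f$, with $f$ convex and $\nabla f$ 1-Lipschitz, this is also equivalent to strong convergence of the $S$-flow of $f$ from every point.*

*Proof* We use the restarting argument of asymptotic equivalence theory [14, 6]. For $\Lambda\ge1$, call a locally Lipschitz curve $x:[0,\infty)\to\mathcal H$ a *$\Lambda$-curve* if there are measurable $y,v,\varepsilon$ such that, almost everywhere,
$$S\dot x=-v,\qquad v\in T^\varepsilon(y),\qquad\max\{\|x-y\|,\sqrt\varepsilon\}\le\Lambda\|v\|,$$
and such that
$$\int_0^t\|v\|^2\le\Lambda\int_0^t\big(\langle x-y,v\rangle-\varepsilon\big)\qquad\text{for all }t\geq0. \tag{6}$$

We first show that each of the three processes yields $\Lambda$-curves, with $\Lambda$ independent of the starting point.

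In Algorithm 3.1, $v^k\in(L+B)(y^k)+C(x^k)$. For $(a,b)\in T$, it follows that
$$\langle y^k-a,v^k-b\rangle\ge c\|Cx^k-Ca\|^2-\langle r^k,Cx^k-Ca\rangle\ge-\|r^k\|^2/(4c)=:-\varepsilon_k.$$
(For $C=0$ the middle expression is read as zero.) By (5), $\rho\|r^k\|\le\|v^k\|\le(M+\|L\|)\|r^k\|$, and $\gamma_k$ lies between two positive constants. Traverse the segment from $x^k$ to $x^{k+1}$ in time $\gamma_k$, with $(y,v,\varepsilon)=(y^k,v^k,\varepsilon_k)$. Over its first $s\le\gamma_k$ time units, the integral of $\langle x-y,v\rangle-\varepsilon$ is
$$s\Big(\frac{\gamma_k}{\theta_k}-\frac s2\Big)\|v^k\|_{S^{-1}}^2\ge s\gamma_k\Big(\frac1{\bar\theta}-\frac12\Big)\|v^k\|_{S^{-1}}^2 .$$
So we obtain a $\Lambda$-curve, which converges strongly exactly when the sequence does.

The proximal point iteration is the case $L=C=0$, $B=T$, $J_k=S$, $\theta_k=1$. For the flow, $\nabla f$ is 1-inverse strongly monotone by the Baillon–Haddad theorem, and we take $v=\nabla f(x)$, $y=x-v$, $\varepsilon=\|v\|^2/4$.

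Now let $x$ be a $\Lambda$-curve and $x^*$ a solution. Then $\frac12\frac d{dt}\|x-x^*\|_S^2\le\varepsilon-\langle x-y,v\rangle$, so (6) gives $\int_0^\infty\|v\|^2<\infty$.

Let $x'$ be a $\Lambda$-curve with $x'(0)=x(s)$. Evaluate unprimed quantities at $s+t$ and primed ones at $t$. By Lemma 2.1,
$$\tfrac12\tfrac d{dt}\|x-x'\|_S^2\le-\big(\langle x'-y',v'\rangle-\varepsilon'\big)+2\Lambda^2\|v\|^2+4\Lambda^2\|v\|\|v'\| .$$
The last term is at most $\|v'\|^2/\Lambda+4\Lambda^5\|v\|^2$. Integrating and using (6) for $x'$, we get
$$\sup_{t\ge0}\|x(s+t)-x'(t)\|_S^2\le12\Lambda^5\int_s^\infty\|v\|^2 .$$
The right side tends to zero as $s\to\infty$. Thus, if one process converges strongly from every point, every curve of each other process is Cauchy. □

## 4 Convergence Properties

By Proposition 3.1 and Lemma 2.2, a metric is good for the gradient of (3) exactly when all chains tend to zero. It remains to design the cones. We call the points of a chain its *states*.

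### 4.1 A problem with a single exceptional metric

We drive the state along the rays through a polygonal path, using half-spaces that turn in small steps. Turning with little loss of norm is the mechanism of [7, 8, 10], and it can be viewed as a sweeping process [20].

In the metric $I$, the state follows the path. In other metrics it drifts away, and additional cones then cut it back. Stage $j$ may remove only a fraction of order $1/j$ of the squared norm. We therefore repeat every test periodically and use the divergence of the harmonic series.

Let $(g_l)_{l\ge1}$ be an orthonormal basis, $V_j=\operatorname{span}\{g_1,\dots,g_j\}$ and $P_j=P_{V_j}$. Enumerate as $(e_q,\delta_q)_{q\ge1}$ all pairs such that

* $e_q$ is a finite rational combination of the $g_l$ whose coefficients have $\ell^1$-norm at most $1/10$;
* $\delta_q\in\{1/2,1/3,\dots\}$.

Put $(e_0,\delta_0)=(0,1/2)$. Let $q(j)$ be the exponent of $2$ in the integer $j$, and set $h_j=P_je_{q(j)}$. Thus $h_j=0$ for odd $j$. Define
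$$b_j=2(g_1+\dots+g_{j-1})+g_j-h_j,\qquad u_j=b_{j+1}-b_j=g_j+g_{j+1}+h_j-h_{j+1},$$
and $b(t)=b_j+(t-j)u_j$ for $t\in[j,j+1]$. For $j\ge10^6$ and $t\in(j,j+1]$, put
$$\nu(t)=u_j-\frac{\langle u_j,b(t)\rangle}{\|b(t)\|^2}\,b(t)\in V_{j+1},\qquad H(t)=\{x:\langle\nu(t),x\rangle\ge0\},$$
$$Q(t)=\{b(t)+d:\ d\in V_{j+2},\ \|d\|^2\le100\langle u_j,d\rangle\},\qquad G(t)=\{x:P_{j+2}x\in\mathbb R_+Q(t)\}.$$
Note that $\nu(t)\perp b(t)$.

The cones $K_i$ are built in stages $j=10^6,10^6+1,\dots$. In stage $j$, go through the times
$$t\in\{j+k/j:1\le k\le j\}\cup\{j+1-\delta_{q(j)}\}$$
in increasing order. At each time, intersect the current cone with $H(t)$; we call this step a *push*. At the times $j+1-\delta_{q(j)}$ and $j+1$, follow the push by an intersection with $G(t)$; we call this step a *gate*. Each step produces the next cone $K_i$.

**Lemma 4.1** *Let $j\ge10^6$ and $t\in(j,j+1]$.*

(i) *We have $1\le\|u_j\|\le1.52$ and $\|\nu(t)-u_j\|\le3/\sqrt j$. On $[j,j+1]$, $\sqrt j\le\|b(\cdot)\|\le3\sqrt j$.*

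(ii) *If $t'\ge t$, then $b(t')\in H(t)\cap G(t)$.*

(iii) *If $t'\ge j+2$ and $\|w\|\le1/10$, then $b(t')+w\in H(t)\cap G(t)$.*

(iv) *The $K_i$ are closed convex cones with intersection $\{0\}$.*

*Proof* One of $h_j,h_{j+1}$ vanishes, so $\|u_j\|$ is within $0.1$ of $\sqrt2$, and $u_j$ has $\ell^1$-norm at most $2.1$. On $[j,j+1]$, the vector $b(\cdot)$ lies in $V_{j+1}$. Its coordinates have absolute value at most $2.1$, and the first $j-1$ are at least $1.9$. These facts give (i).

For an integer $m\ge j+2$,
$$P_{j+2}(b_m-b_{j+1})=g_{j+1}+\mu g_{j+2}+h_{j+1}-P_{j+2}h_m,\qquad\mu\in\{1,2\}.$$
This vector has norm less than $2.44$. Its inner product with $u_j$ is at least $1-0.1-1.52\cdot0.2>1/2$.

The vector $d=P_{j+2}(b(t')-b(t))$ is the sum of an element of $[0,1]u_j$ and a convex combination of these vectors and $0$. The point $0$ is not needed if $t'\ge j+2$. Hence
$$\|d\|\le4,\qquad\langle u_j,d\rangle\ge\|d\|/5,\qquad\text{and}\quad\langle u_j,d\rangle\ge1/2\ \text{ if }t'\ge j+2 .$$
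It follows that $\|d\|^2\le20\langle u_j,d\rangle$ and, by (i), that $\langle\nu(t),b(t')\rangle=\langle\nu(t),d\rangle\ge0$. This is (ii).

For (iii), the vector $d'=d+P_{j+2}w$ satisfies $\|d'\|\le4.1$ and $\langle u_j,d'\rangle\ge1/3$. Thus $\|d'\|^2\le100\langle u_j,d'\rangle$ and $\langle\nu(t),d'\rangle>0$.

The set $Q(t)$ is a compact ball whose points are within distance $152$ of $b(t)$. It misses $0$, so $G(t)$ is a closed convex cone. If $x\in G(t)$, each of the first $j+2$ coordinates of $x$ is $O(\|x\|/\sqrt j)$. Letting $j\to\infty$ proves (iv). □

**Lemma 4.2** *For $S=I$, the chain starting at $z_0=b_{10^6}$ does not tend to zero in norm.*

*Proof* By Lemma 2.2(iv), the chain consists of successive projections. We show by induction that its state at time $t$ is a positive multiple of $b(t)$.

Consider a push at $t\in(j,j+1]$, and let $t-\omega$ be the preceding time. Then $\langle\nu(t),b(t-\omega)\rangle=-\omega\|\nu(t)\|^2$. So the projection of $b(t-\omega)$ onto $H(t)$ is
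$$b(t-\omega)+\omega\nu(t)=\Big(1-\omega\frac{\langle u_j,b(t)\rangle}{\|b(t)\|^2}\Big)b(t).$$
The factor is positive. By Lemma 4.1(ii), this point lies in the new cone, so it is also the projection onto that cone. For the same reason, gates do not move the state.

Since $\omega\le1/j$, the push multiplies the squared norm by
$$1-\omega^2\|\nu(t)\|^2/\|b(t-\omega)\|^2\ge1-3\omega/j^2.$$
The numbers $\omega$ sum to one in each stage. Hence the product of all these factors is positive. □

**Lemma 4.3** *If $S$ is not a multiple of $I$, then every chain tends to zero in norm.*

*Proof* By density, we may assume that the chain starts in $\bigcup_jS^{-1}V_j$. Suppose that its $S$-norm decreases to a positive limit. We consider only late stages. Implicit constants may depend on $S$ and on the chain.

*Step 1: the position of the states.* Let $\Pi_m$ be the $S$-orthogonal projector onto $S^{-1}V_m$. Its kernel is $V_m^\perp$, so
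$$\Pi_m=\Pi_mP_m,\qquad P_m\Pi_m=P_m .$$
Also $\Pi_m\to I$ pointwise.

Let $t_1<t_2<\cdots$ be the gate times, so that $t_p\asymp p$. Let $y_p$ be the state just after gate $p$, and $y_p'$ the state just before gate $p+1$. Put
$$\ell_p=\|y_p\|_S^2-\|y_{p+1}\|_S^2,\qquad\text{so that}\quad\textstyle\sum_p\ell_p<\infty .$$
By Lemma 2.2(ii), each single step between $y_p$ and $y_{p+1}$ moves the state by $O(\sqrt{\ell_p})$.

Let $m=\lceil t_p\rceil+1$. Every state $z$ from $y_p$ to $y'_p$ lies in $G(t_p)$ and, by Lemma 2.2(iii), in $S^{-1}V_m$. Thus
$$P_mz=\tau\,(b(t_p)+d),\qquad z=\tau\,\Pi_m(b(t_p)+d),\qquad b(t_p)+d\in Q(t_p). \tag{7}$$
Here $\|d\|\le152$. Moreover $\tau\asymp p^{-1/2}$, because $\|P_mz\|\asymp\|z\|\asymp1$.

In particular, $y_p$ and $y_p'$ lie within $O(p^{-1/2})$ of the same ray. Their $S$-norms differ by $O(\ell_p)$. Therefore
$$\|y_p'-y_p\|=O(p^{-1/2}+\ell_p). \tag{8}$$

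*Step 2: the choice of a test.* Some nonzero vector is not an eigenvector of $S$. Hence there are a vector $e$ and a unit vector $w$ with
$$\langle e,w\rangle>0>\langle Se,w\rangle .$$
By scaling and approximation, we may take $e$ from our list. Choose $\delta\in\{1/2,1/3,\dots\}$ with
$$50\kappa\sqrt\delta<|\langle Se,w\rangle|. \tag{9}$$
Let $q\ge1$ satisfy $(e_q,\delta_q)=(e,\delta)$, and put $N=2^{q+2}$. A stage with $q(j)=q$ occurs once every $N$ gates.

Call $p$ *active* if some push between gates $p$ and $p+1$ moves the state. We claim that there is $c_0>0$ with
$$\ell_p+\dots+\ell_{p+N}\ge c_0/p\qquad\text{for all large active }p. \tag{10}$$
Suppose not. Then the left side is $o(1/p)$ along some sequence of active indices tending to infinity. In Steps 3 and 4, limits are taken along this sequence.

*Step 3: small losses force the state to follow the path.* Say that the state after a gate is *on the path* if its representation (7) has $d=o(1)$.

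Let $t_{p+1}\in(j,j+1]$, and let $H(t)$ be the last push before gate $p+1$ that moves the state. Then $t_p<t\le t_{p+1}$. The state $z$ preceding this push satisfies $\langle\nu(t),z\rangle<0$. Only this push and the gate can move the state between $z$ and $y_{p+1}$. Hence
$$\langle\nu(t),y_{p+1}\rangle\le o(p^{-1/2}). \tag{11}$$
Write $P_{j+2}y_{p+1}=\tau(b(t_{p+1})+d)$ as in (7). Since $b(t_{p+1})\in H(t)$, (11) gives $\langle\nu(t),d\rangle\le o(1)$. By Lemma 4.1(i),
$$\|d\|^2\le100\langle u_j,d\rangle\le o(1).$$
So $y_{p+1}$ is on the path.

Next let $p<n\le p+N$, and suppose that $y_n$ is on the path. If $n$ is active, the same argument shows that $y_{n+1}$ is on the path. If $n$ is not active, then $y_{n+1}-y_n=o(p^{-1/2})$. Also,
$$\langle\nu(t_{n+1}),b(t_n)\rangle=-(t_{n+1}-t_n)\|\nu(t_{n+1})\|^2\le0 .$$
Thus (11) holds for $y_{n+1}$ with $t=t_{n+1}$, and the conclusion is the same. By induction, $y_{p+1},\dots,y_{p+N+1}$ are all on the path.

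*Step 4: the test fails.* For some $n\in\{p+1,\dots,p+N\}$, we have $t_n=j+1-\delta$ and $t_{n+1}=j+1$ with $q(j)=q$. Put $y=y_n$, $y'=y_n'$, $P=P_{j+2}$ and $\Pi=\Pi_{j+2}$. Since $y'-y_{n+1}=o(p^{-1/2})$,
$$Py=\tau(b_{j+1}-\delta u_j+o(1)),\qquad Py'=\tau'(b_{j+1}+o(1)),$$
where $\tau\asymp\tau'\asymp j^{-1/2}$. With $\beta=\tau'/\tau-1$, we obtain
$$\Delta:=(y'-y)/\tau=\Pi(\delta u_j+\beta b_{j+1})+o(1).$$
The $S$-norms of $y$ and $y'$ differ by $o(\tau)$. Therefore
$$|\beta|\,\|\Pi b_{j+1}\|_S\le\delta\|u_j\|_S+o(1),\qquad\|\Delta\|_S\le2\delta\|u_j\|_S+o(1). \tag{12}$$

Since $\|\Pi b_{j+1}\|\ge\|b_{j+1}\|\ge\sqrt j$, we have $\beta=O(j^{-1/2})$. So $\beta b_{j+1}$ is bounded and its coordinates tend to zero; hence it tends weakly to zero. Also $u_j=g_j+g_{j+1}+P_je\rightharpoonup e$. As $\Pi$ is $S$-self-adjoint and $\Pi w\to w$,
$$\langle S\Delta,w\rangle\to\delta\langle Se,w\rangle . \tag{13}$$

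Consider $\bar z=b_{j+1}+\sqrt\delta\,w/10$. For large $j$, it satisfies every constraint imposed before the gate at time $j+1$:

* For earlier stages, this is Lemma 4.1(iii).
* For the pushes of stage $j$, we have $b_{j+1}\in H(t)$, and $\langle\nu(t),w\rangle\to\langle e,w\rangle>0$ uniformly in $t$.
* For the gate at time $j+1-\delta$, the vector $d=\delta u_j+\sqrt\delta\,Pw/10$ satisfies $\|d\|^2\le3\delta$ and $\langle u_j,d\rangle\ge\delta$.

Lemma 2.2(i) now gives $\|y'-\lambda\bar z\|_S\le\|y-\lambda\bar z\|_S$ for all $\lambda>0$. Squaring and letting $\lambda\to\infty$ yields
$$\langle S\Delta,\bar z\rangle\ge0. \tag{14}$$

On the other hand, $S\Delta\in V_{j+2}$, and $\langle S\Delta,y\rangle\le0$ because $\|y'\|_S\le\|y\|_S$. By (12),
$$\langle S\Delta,b_{j+1}\rangle=\langle S\Delta,y\rangle/\tau+\delta\langle S\Delta,u_j\rangle+o(1)\le5\kappa\delta^2+o(1).$$
Together with (13) and (14), this gives $0\le5\kappa\delta^2+\delta^{3/2}\langle Se,w\rangle/10$, contradicting (9). So (10) holds.

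*Step 5: the final contradiction.* For inactive $p$, we have $y_p'=y_p$. For active $p$, we use (8) and (10). In both cases,
$$\|y_{p+1}-y_p\|^2=O(\ell_p+\dots+\ell_{p+N}).$$
Let $x_j$ be the state after the gate at time $j-1$. It follows that
$$\sum_j\|x_{j+1}-x_j\|^2<\infty. \tag{15}$$

Put $A_j=\Pi_j(2g_1+\dots+2g_j)$. Then $\Pi_lA_j=A_l$ for $l\le j$, so
$$\|A_j-A_l\|_S^2=\|A_j\|_S^2-\|A_l\|_S^2,\qquad\|A_j\|_S^2\ge\|P_jA_j\|^2/\kappa=4j/\kappa .$$
By (7), $x_j\in S^{-1}V_j$ and $\|x_j/\tau_j-A_j\|_S\le155\sqrt\kappa$, where $\tau_j\asymp j^{-1/2}$.

Fix an integer $k\ge1$. The $S$-orthogonal projector $I-\Pi_{j-k}$ annihilates $x_{j-k}$ and sends $A_j$ to $A_j-A_{j-k}$. Hence
$$\|A_j\|_S^2-\|A_{j-k}\|_S^2\le2\cdot155^2\kappa+O\big(j\,\|x_j-x_{j-k}\|^2\big).$$
Sum over all large $j\le n$ and divide by $n$. The left side telescopes, and its lower limit is at least $4k/\kappa$. By (15) and Kronecker's lemma, the contribution of the last term tends to zero. Thus $4k/\kappa\le2\cdot155^2\kappa$ for every $k$, which is impossible. □

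**Theorem 4.1** *Let $S_0$ be a metric on $\mathcal H$. There is a convex function $f:\mathcal H\to\mathbb R$, with 1-Lipschitz gradient and unique minimizer $0$, that has the following property. For every splitting $\nabla f=L+C+B$ as in (1), every admissible rule and every metric $S$, Algorithm 3.1 converges strongly from every starting point if and only if $S$ is not a multiple of $S_0$.*

*Proof* By Proposition 3.1, it suffices to prove the statement for the $S$-flow.

For $S_0=I$, take the function (3) built from the cones above. Lemmas 2.2(v), 4.2 and 4.3 give the result, since multiplying $S$ by a positive number only rescales time.

For general $S_0$, carry out the construction in the inner product $\langle\cdot,S_0\,\cdot\rangle$. In that inner product, the $S$-flow is the flow for the metric $S_0^{-1}S$. Finally, multiply $f$ by a positive constant to make its gradient 1-Lipschitz in the original norm. □

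**Corollary 4.1** *Let $S_0$ and $S_1$ be metrics. Every problem (1) for which $S_1$ is good also has $S_0$ as a good metric if and only if $S_0$ and $S_1$ are proportional.*

*Proof* Multiplying $S$ by a positive number does not change the iterates of Algorithm 3.1. The converse is Theorem 4.1. □

*Remark 4.1* The corollary applies, in both orders, to $I$ and $I+\eta\langle g_1,\cdot\rangle g_1$ for every $\eta>0$. If a nonzero $L$ is required, as in [1], one may take any nonzero bounded skew-adjoint $L$, with $C=\nabla f$ and $B=-L$.

### 4.2 Metrics with two blocks

Let $\mathcal H=\mathcal H_1\oplus\mathcal H_2$ be an orthogonal decomposition into infinite-dimensional subspaces, and put $S_s=I\oplus sI$. Thus $s$ is the ratio of the descent steplengths in the two blocks. Recall that a $G_\delta$ set is a countable intersection of open sets.

**Theorem 4.2** *For $\mathcal G\subset(0,\infty)$, the following are equivalent.*

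(a) *$\mathcal G=\{s:S_s\text{ is good for }T\}$ for some maximal monotone $T$ with exactly one zero.*

(b) *The same holds with $T=\nabla f$, where $f$ is convex and $\nabla f$ is 1-Lipschitz.*

(c) *$\mathcal G$ is a $G_\delta$ set.*

*Proof* Clearly (b) implies (a).

Assume (a), and let $x^*$ be the zero. If $y=(S+T)^{-1}Sx$ and $y'=(S'+T)^{-1}S'x'$, monotonicity gives
$$\|y-y'\|_{S'}^2\le\langle S(x-y)-S'(x'-y),\,y-y'\rangle .$$
So each proximal iterate $x^k(s,x^0)$ is continuous in $s$. The iteration is also nonexpansive for $\|\cdot\|_{S_s}$. For a countable dense set $X\subset\mathcal H$, we therefore have
$$\mathcal G=\bigcap_{x^0\in X}\ \bigcap_{n\ge1}\ \bigcup_{k\ge0}\ \{s:\|x^k(s,x^0)-x^*\|<1/n\}.$$
This proves (c).

Assume (c). If $\mathcal G=(0,\infty)$, take $f=\|\cdot\|^2/2$. Otherwise the complement of $\mathcal G$ is a countable union of nonempty compact sets.

It suffices to treat one such set $E$. Indeed, split both blocks into countably many infinite-dimensional pieces, and add the functions constructed on the corresponding pairs of pieces. The flow decouples. By dominated convergence, it tends to zero exactly when each component does.

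*The cones.* Put $\chi(r)=(1,r,r\sqrt{1+r})$. Let $\Gamma\subset\mathbb R^3$ be the convex cone generated by $\{\chi(1/s):s\in E\}$. It is closed, and its section with first coordinate $1$ is compact. Since $r\sqrt{1+r}$ is strictly convex,
$$\chi(1/s)\in\Gamma\iff s\in E. \tag{16}$$

Label orthonormal coordinates of $\mathcal H_1$ as $\xi_n,\eta_n,\alpha_n$, and those of $\mathcal H_2$ as $\zeta_n,\beta_n$, for $n\ge1$. Define the wedges
$$W_\phi=\{\lambda(\cos\psi,\sin\psi):\lambda\ge0,\ \phi\le\psi\le\pi/2\},\qquad|\phi|\le\pi/2 .$$
For linear functionals $\varphi,\varphi'$, a *transfer $\varphi\to\varphi'$* in stage $n$ consists of successive intersections with
$$\{x:(\varphi(x),\varphi'(x))\in W_\phi\},\qquad\phi=-\pi/2+k\pi2^{-n},\quad1\le k\le2^n.$$
It turns the constraint $\varphi\ge0$ into the constraints $\varphi=0$ and $\varphi'\ge0$.

Start with $K_1=\{\xi_1\ge0\}$. Stage $n$ has five parts:

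1. Transfer $\xi_n\to\eta_n+\zeta_n$.
2. Intersect with $\{\eta_n\ge0,\ \zeta_n\ge0\}$.
3. Transfer $\eta_n\to\alpha_n+\beta_n$.
4. Intersect with $\{(\alpha_n,\beta_n,\zeta_n)\in\Gamma\}$.
5. Transfer $\alpha_n\to\xi_{n+1}$.

After stage $n$, the cone consists of the points with $\xi_{n+1}\ge0$ whose coordinates of index at most $n$ vanish. So the cones have intersection $\{0\}$.

In each transfer step, $d_i(z)=O(2^{-n})\|z\|$ for $z\in K_{i-1}$. To see this, rotate the pair $(\varphi(z),\varphi'(z))$ by at most $\pi2^{-n}$. In part 5, realize the change of $\alpha_n$ by moving along a ray of $\Gamma$. By Lemma 2.2(ii), a whole transfer therefore removes only a fraction $O(2^{-n})$ of the squared $S_s$-norm. Constants here may depend on $s$ and $E$.

*The chains.* Fix $s$ and put $r=1/s$. By density, it suffices to consider chains that start with finitely many nonzero coordinates. By Lemma 2.2(iii), such a chain enters each late stage $n$ with all coordinates zero except possibly $\xi_n$. Assume $\xi_n>0$.

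The cones up to the end of part 1 involve $\eta_n$ and $\zeta_n$ only through their sum. By Lemma 2.2(iii), part 1 ends with
$$(\eta_n,\zeta_n)=\lambda(1,r),\qquad\lambda>0,\qquad\lambda^2(1+r)=\xi^2(1-O(2^{-n})),$$
where $\xi$ is the entering value of $\xi_n$. Part 2 does not move this state.

In part 3, the coordinate $\zeta_n$ does not change. Indeed, the cones of parts 2 and 3 are products, and their penalties move only $\eta_n,\alpha_n,\beta_n$. All earlier penalties have zero gradient as long as $\eta_n+\zeta_n\ge0$. This inequality persists for large $n$, because each step starts with $\eta_n\ge0$ and $\zeta_n=\lambda r$, and its trajectory has length $O(2^{-n})\xi$.

As in part 1, we end with $(\alpha_n,\beta_n)=\lambda'(1,r)$, where $\lambda'>0$ and $\lambda'^2(1+r)=\lambda^2-O(2^{-n})\xi^2$. The state entering part 4 is therefore given by
$$(\alpha_n,\beta_n,\zeta_n)=\frac{\xi}{1+r}\big(\chi(r)+O(2^{-n})\big).$$

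If $s\notin E$, then (16) and Lemma 2.2(ii) show that part 4 removes a fixed positive fraction of the squared norm in every late stage. All chains then tend to zero.

If $s\in E$, the whole stage removes only a fraction $O(2^{-n})$. A chain started at a sufficiently late stage, with $\xi_n=1$ and all other coordinates zero, does not tend to zero.

By Lemma 2.2(v) and Proposition 3.1, $S_s$ is good exactly when $s\notin E$. This proves (b). □

## 5 Relations to other methods

### 5.1 Case 1: proximal point and forward-backward methods

By Definition 2.1, both theorems are statements about the preconditioned proximal point algorithm. Theorem 4.1 thus strengthens Güler's example [9]: strong convergence can fail for one inner product and its multiples, while holding for every other equivalent inner product.

Next take $L=0$ and $J_k=S/\alpha$, where $S-\frac{\alpha}{2c}I$ is strongly monotone. The choice
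$$\theta_k=\frac{\|r^k\|_S^2}{\|r^k\|_S^2-\alpha\|r^k\|^2/(4c)}$$
is admissible and gives $x^{k+1}=(S+\alpha B)^{-1}(S-\alpha C)x^k$. So the results also cover forward-backward splitting in the metric $S$ and, for $B=0$, preconditioned gradient descent.

### 5.2 Case 2: linear changes of variables

Let $f$ be given by Theorem 4.1 with $S_0=I$, and let $A$ be bounded, linear and invertible. Under $x=A\xi$, the ordinary gradient flow of $f\circ A$ becomes the $S$-flow of $f$ with $S=(AA^*)^{-1}$. It therefore converges strongly from every point exactly when $A$ is not a multiple of an orthogonal operator.

### 5.3 Case 3: a problem with no good metric

Let $(\xi_n)$ now be all the coordinates in an orthonormal basis. Start with $K_1=\{\xi_1\ge0\}$, and let stage $n$ consist only of the transfer $\xi_n\to\xi_{n+1}$. This imitates Baillon's construction [8].

By Lemma 2.2(ii), stage $n$ removes a fraction $O(2^{-n})$ of the squared norm in *every* metric. So no metric is good for the resulting function, and preconditioning cannot always restore strong convergence. In Sect. 4, the dependence on the metric comes from the cuts placed between the rotations.

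## 6 Conclusions

The two free operators in the method of Dong and Yu play different roles. Without the optional projection, and under the bounds (5), the operators $J_k$ cannot affect strong convergence from every starting point. The metric $S$ can: any two non-proportional metrics are separated by a smooth convex problem. For uniquely solvable problems and two infinite-dimensional blocks, the only restriction on the set of good steplength ratios is that it be a $G_\delta$ set.

Our examples use widely separated time scales and give no useful convergence rates. We have also not classified the possible sets of good metrics within the class of all metrics. In particular, we do not know whether some problem has the multiples of $I$ as its only good metrics.

## References

1. Dong, Y.D., Yu, X.H.: A new splitting method for monotone inclusions of three operators. Calcolo 56, Art. 3 (2019)
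2. Latafat, P., Patrinos, P.: Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators. Comput. Optim. Appl. 68, 57–93 (2017)
3. Briceño-Arias, L.M., Davis, D.: Forward-backward-half forward algorithm for solving monotone inclusions. SIAM J. Optim. 28, 2839–2871 (2018)
4. Giselsson, P.: Nonlinear forward-backward splitting with projection correction. SIAM J. Optim. 31, 2199–2226 (2021)
5. Bruck, R.E.: Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. J. Funct. Anal. 18, 15–26 (1975)
6. Peypouquet, J., Sorin, S.: Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. J. Convex Anal. 17, 1113–1163 (2010)
7. Genel, A., Lindenstrauss, J.: An example concerning fixed points. Israel J. Math. 22, 81–86 (1975)
8. Baillon, J.-B.: Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. J. Funct. Anal. 28, 369–376 (1978)
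9. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. 29, 403–419 (1991)
10. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. 57, 35–61 (2004)
11. Bauschke, H.H., Matoušková, E., Reich, S.: Projection and proximal point methods: convergence results and counterexamples. Nonlinear Anal. 56, 715–738 (2004)
12. Bùi, M.N., Combettes, P.L.: The Douglas–Rachford algorithm converges only weakly. SIAM J. Control Optim. 58, 1118–1120 (2020)
13. Bauschke, H.H., Tung, T.T.: A family of alternating projection examples whose Cesàro means fail to converge strongly. arXiv:2611.14829 (2026)
14. Passty, G.B.: Preservation of the asymptotic behavior of a nonlinear contraction semigroup by backward differencing. Houston J. Math. 7, 103–110 (1981)
15. Solodov, M.V., Svaiter, B.F.: Forcing strong convergence of proximal point iterations in a Hilbert space. Math. Program. 87, 189–202 (2000)
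16. Marcavillaca, R.T., Roldán, F.: Inexact warped resolvent iterations. arXiv:2606.15426 (2026)
17. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
18. Burachik, R.S., Svaiter, B.F.: $\varepsilon$-enlargements of maximal monotone operators in Banach spaces. Set-Valued Anal. 7, 117–132 (1999)
19. Bolte, J., Daniilidis, A., Ley, O., Mazet, L.: Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. Trans. Amer. Math. Soc. 362, 3319–3363 (2010)
20. Moreau, J.J.: Evolution problem associated with a moving convex set in a Hilbert space. J. Differential Equations 26, 347–374 (1977)
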